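# The Regret Exponent of Thompson Sampling under Smooth Deep Fourier Neural Operator Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimization of a known functional of an unknown operator's output, when the operator is drawn from the infinite-width Gaussian prior of a Fourier neural operator on the $d$-dimensional torus. The depth is arbitrary but fixed, and the weights at frequency $s$ have variance of order $(1+|s|)^{-2\alpha}$. The activation is smooth and nonlinear, for example GELU with any $\alpha>0$ or tanh with $\alpha>d/2$. We prove that exact Thompson sampling with function-valued observations has Bayesian regret at most $T^{(\alpha+2d)/(2\alpha+2d)+o(1)}$, for every $L^2$-Lipschitz functional and every countable set of uniformly bounded input functions. The inputs need no smoothness or compactness, and the bound holds uniformly over grid resolutions. Under white observation noise, no algorithm has a smaller exponent in the worst case over search spaces. Algorithms that observe only objective values have worst-case regret at least $T/\mathrm{polylog}(T)$. The main tool is an approximation theorem: $n$ Gaussian coordinates determine the random operator, uniformly over bounded inputs, to expected accuracy $n^{-\alpha/d+o(1)}$.

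## 1 Introduction

Neural operators learn maps between function spaces and are widely used as surrogates for solvers of partial differential equations [1, 2]. Oliveira, Wang, Chai and Bonilla [3] proposed using them for design problems of the form

$$a^*\in\operatorname*{argmax}_{a\in\mathcal S} f(G_*(a)),$$

where $G_*$ is an expensive black-box operator, $f$ is a known functional, and $\mathcal S$ is a set of functions. Their neural operator Thompson sampling algorithm performed well on inputs with thousands of coordinates, where baselines that model only the objective struggled.

Their regret analysis covers one hidden layer, a linear functional and a finite search space, and its explicit rate deteriorates with the number of candidates. A $16\times16$ grid already carries $2^{256}$ binary designs. This leaves open whether polynomially many queries can suffice independently of the input dimension. Worst-case lower bounds for operator learning [4, 5, 6] suggest that they cannot.

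We show that they do suffice under a deep neural operator prior, and we find the exact exponent. Let $G_*$ follow the infinite-width prior of a Fourier neural operator (FNO) of fixed depth. Assume Fourier weight variances of order $(1+|s|)^{-2\alpha}$ and a sufficiently smooth nonlinear activation, as specified in Section 5.1. Over Lipschitz functionals and countable sets of inputs bounded by one, the worst-case Bayesian regret under white noise is

$$T^{\frac{\alpha+2d}{2\alpha+2d}+o(1)},$$

and Thompson sampling with exact posterior samples attains it (Theorems 2 and 3). The exponent is the same at every depth. Observing the output function is essential: with objective values alone, the worst-case regret under the same prior is linear up to logarithms (Theorem 4). We also obtain the optimal exponent for actively learning $G_*$ uniformly on the search space (Corollary 1). In all the lower bounds, the hard instance depends on $T$.

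These rates come from a property of the prior. Keeping $n$ frequencies of a single random convolution leaves an error of $n^{-\alpha/d+o(1)}$ in operator norm. Theorem 1 shows that the whole deep nonlinear operator can be approximated at this rate, uniformly over bounded inputs, although its activations couple arbitrarily many frequencies.

## 2 Related work

**Bayesian optimization with structured outputs.** Astudillo and Frazier [7] introduced Bayesian optimization of composite functions, which [3] extended to operators. Wang and Jones [8] bound the regret for Hilbert-valued outputs by log-determinants of operator-valued kernels, and discuss Lipschitz objectives. Takeno and Iwazaki [9] give recent bounds for scalar Gaussian process (GP) Thompson sampling. Turning such bounds into rates requires complexity estimates for the kernel, and we know of none for deep neural operators on unrestricted bounded inputs.

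**Information-theoretic regret analysis.** Our upper bound uses the posterior matching argument of Russo and Van Roy [10]. It also follows the idea of Dong and Van Roy [11], extended in [12], of measuring information about a compressed version of the model. Our lower bound realizes inside the neural operator a geometry similar to that of the classical linear bandit lower bounds [13].

**Infinite-width neural operators.** De Souza et al. [14] proved a GP limit for neural operators of any depth and computed its covariance for band-limited FNOs. Nguyen and Mücke [15] derived supervised learning rates for two-layer neural operators in the tangent kernel regime, with the spectral behaviour of the kernel as a hypothesis. We derive the complexity of the deep prior from its architecture.

**Sample complexity of operator learning.** Lipschitz operators admit no algebraic learning rate [4, 5]. Neither do approximation spaces of ReLU neural operators in the uniform norm [6]. Algebraic rates are known for holomorphic operators on inputs with decaying coordinates; see the survey [16]. The closest precedent for Theorem 1 is the result of Cohen and DeVore [17] that holomorphic maps turn Kolmogorov widths $O(n^{-s})$ into widths $O(n^{-t})$ for $t<s-1$. Used layer by layer, that result would lose a power of $n$ at each layer. Theorem 1 loses none, and it controls the supremum of the random operator.

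**Tools.** We use the Hermite feature map of Daniely, Frostig and Singer [18] and the classical link between smoothness and Hermite coefficient decay [19]. Finite-rank approximation of Gaussian processes is studied in [20]. Lemma 2 is a variant, for correlated entries and infinite dimension, of a special case of Boedihardjo's bound for sparse random tensors [21]. We prove it directly.

## 3 Preliminaries

**Problem formulation.** The domain $\mathcal Z$ is the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ or a regular periodic grid in it, with the uniform probability measure. Write $\Gamma$ for its group of frequencies, $\chi_s(z)=e^{2\pi i s\cdot z}$, and $\hat u(s)=\int u\,\overline{\chi_s}$. On a grid, $|s|$ is the length of the shortest representative of $s$.

Let $\mathcal A$ be the set of all measurable functions $a:\mathcal Z\to[-1,1]^{d_a}$, and let $\mathcal U=L^2(\mathcal Z)$. The search space $\mathcal S$ is any nonempty countable subset of $\mathcal A$. For a map $G:\mathcal S\to\mathcal U$, put $\|G\|_{\mathcal S}=\sup_{a\in\mathcal S}\|G(a)\|$. An *objective* is a known function $f:\mathcal U\times\mathcal S\to\mathbb R$ that is 1-Lipschitz in its first argument, with $f(0,\cdot)$ bounded.

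A query at $a_t\in\mathcal S$ returns

$$y_t=G_*(a_t)+\xi_t,$$

where the $\xi_t$ are independent centered Gaussians with known covariance $\Sigma\preceq\lambda I$. We allow $\Sigma=0$. We also allow white noise, $\Sigma=\lambda I$ with $\lambda>0$, in which case $y_t$ is read as a sequence of noisy coordinates. The data after $t$ queries are denoted by $\mathcal D_t$.

**Bayesian regret.** The instant regret and the Bayesian cumulative regret are

$$r_t=\sup_{a\in\mathcal S}f(G_*(a),a)-f(G_*(a_t),a_t),\qquad R_T=\mathbb E\sum_{t=1}^T r_t .$$

**Fourier neural operators.** A Fourier layer maps a function $u$ with $M$ channels to

$$z\mapsto \mathbf b+\mathbf W u(z)+\sum_{s\in\Gamma}\mathbf R(s)\hat u(s)\chi_s(z). \tag{1}$$

The entries of $\mathbf b$, $\mathbf W$ and $\mathbf R(s)$ are centered Gaussians with variances $b^2$, $w^2/M$ and $\rho_s/M$, where $\rho_s=\rho_{-s}$. They are independent apart from the constraint $\mathbf R(-s)=\overline{\mathbf R(s)}$, and the complex entries are circularly symmetric. An FNO with $L\ge1$ hidden layers composes $L+1$ independent Fourier layers, with an activation $\sigma$ after each of the first $L$. The last layer has one output channel.

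**Gaussian processes.** Hilbert spaces are real and separable, and are complexified when taking Fourier coefficients. A standard Gaussian $\theta$ on $H$ is a linear family of centered, jointly Gaussian variables $\langle\theta,v\rangle$ with covariances $\langle v,v'\rangle$. A *field* is a bounded measurable map $F:\mathcal Z\to H$. Each field defines a Gaussian element $\langle\theta,F(\cdot)\rangle$ of $\mathcal U$.

## 4 Thompson sampling with a deep neural operator prior

### 4.1 The infinite-width prior

Let $D$ be the operator on $L^2(\mathcal Z)$ with Fourier multipliers $\sqrt{\rho_s}$. For a field $F$, define

$$\mathcal CF(z)=(D\otimes I)\,[F(z+\cdot)]=\sum_s\sqrt{\rho_s}\,\chi_s(z)\;\chi_s\otimes\hat F(s)\ \in L^2(\mathcal Z)\otimes H. \tag{2}$$

This is the feature map of the convolution in (1), since

$$\langle\mathcal CF(z),\mathcal CF'(z')\rangle=\sum_s\rho_s\,\chi_s(z-z')\,\langle\hat F(s),\hat F'(s)\rangle .$$

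Let $\zeta\sim\mathcal N(0,1)$, and let $h_k(\tau)=\mathbb E[\sigma(\tau\zeta)\mathrm{He}_k(\zeta)]/\sqrt{k!}$ be the normalized Hermite coefficients of $\sigma(\tau\,\cdot)$. For $v\neq0$, the feature map of the activation is [18]

$$\Phi(v)=\bigoplus_{k\ge0}h_k(\|v\|)\Big(\frac{v}{\|v\|}\Big)^{\otimes k},\qquad \langle\Phi(v),\Phi(v')\rangle=\mathbb E\big[\sigma(\langle\theta,v\rangle)\,\sigma(\langle\theta,v'\rangle)\big]. \tag{3}$$

The infinite-width FNO is given by

$$\phi_0^a=\frac{a}{\sqrt{d_a}},\qquad \psi^a_{l+1}=\big(b,\ w\phi_l^a,\ \mathcal C\phi_l^a\big),\qquad \phi^a_{l+1}=\Phi(\psi^a_{l+1}),\qquad G_*(a)=\langle\theta,\psi^a_{L+1}(\cdot)\rangle. \tag{4}$$

We call the three components of $\psi$ its bias, skip and convolution blocks. Equation (4) is the layerwise covariance recursion of [14], written in terms of features. We take it as the definition of the prior, so no limit theorem is needed below.

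### 4.2 Thompson sampling algorithm

At each iteration $t$, the algorithm performs three steps.

1. Draw $G_t$ from the posterior of $G_*$ given $\mathcal D_{t-1}$.
2. Choose $a_t\in\mathcal S$ with $f(G_t(a_t),a_t)\ge\sup_a f(G_t(a),a)-t^{-2}$.
3. Observe $y_t$ and add $(a_t,y_t)$ to the data.

This is the exact-sampling algorithm analyzed in [3, Proposition 2], with a tolerance because the supremum need not be attained.

## 5 Theoretical results

### 5.1 Regularity assumptions

**Assumption 1 (Spectrum).** We have $b,w>0$ and $\rho_s\le C_\rho(1+|s|)^{-2\alpha}$ for some $\alpha>0$.

**Assumption 2 (Activation).** For some $\nu$ with $\frac12\le\nu<\frac12+\frac\alpha d$, we have $\sup_x|\sigma^{(m)}(x)|\le c_\sigma^m\,(m!)^\nu$ for all $m\ge1$.

By Cauchy's estimates, the derivative bound holds with $\nu=\frac12$ if $\sigma'$ is entire and $|\sigma'(x+iy)|\le Ce^{Cy^2}$. Thus GELU, erf and sine are allowed for every $\alpha>0$. It holds with $\nu=1$ if $\sigma'$ is bounded and holomorphic on a strip. Thus tanh, the logistic function, softplus and SiLU are allowed when $\alpha>d/2$.

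The lower bounds need one more assumption.

**Assumption 3 (Non-degeneracy).** We have $\mathcal Z=\mathbb T^d$ and $d_a=1$, the activation is not affine, and $\rho_s\ge c_\rho(1+|s|)^{-2\alpha}$ with $c_\rho>0$.

Positive constants $c,C$ may depend on $d,d_a,L,\sigma,\lambda$, on the parameters in these assumptions, and on the exponents $\beta,\varepsilon$ below. They never depend on $T$, $\mathcal S$, $f$ or the grid.

### 5.2 Finite-rank approximation of the prior

For an orthogonal projection $P$ on the last feature space, let $G_*^P(a)=\langle\theta,P\psi^a_{L+1}(\cdot)\rangle$. If $P$ has rank $n$, then $G_*^P$ is a combination of $n$ fixed nonlinear operators with independent Gaussian coefficients.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\beta<\alpha/d$. For every $n\ge1$ there is an orthogonal projection $P$ of rank at most $n$ such that, for every search space $\mathcal S$,*

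$$\mathbb E\|G_*-G_*^P\|_{\mathcal S}\le Cn^{-\beta}.$$

*Moreover, $\mathbb E\|G_*\|_{\mathcal S}\le C$.*

The proof is in Appendix B. It expands the features in tensor products of translates of functions. Convolutions preserve these expansions. Activations do too, because symmetry keeps the expansions of high tensor powers small. A bound that used only singular values would then lose a factor $\sqrt n$ in the supremum over inputs. We avoid this loss because the frequencies in each product must sum to zero.

**Remark 1.** Countability of $\mathcal S$ only avoids measurability questions. Each $G_*^P$ is Lipschitz in $a$ for the $L^2$ norm. Applying Theorem 1 to a countable dense subset therefore gives a uniformly continuous version of $G_*$ on all of $\mathcal A$, with the same bounds. If $f$ is continuous, any subset of $\mathcal A$ can thus be searched through a countable dense subset of it.

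### 5.3 Bayesian cumulative regret bounds

**Theorem 2.** *Let $G_*$ follow the prior (4) under Assumptions 1 and 2. For every $\varepsilon>0$, every search space, every objective and every $T\ge2$, Thompson sampling satisfies*

$$R_T\le C\,T^{\frac{\alpha+2d}{2\alpha+2d}+\varepsilon}.$$

*The same bound holds if the objective at iteration $t$ is chosen as a function of $t$ and $\mathcal D_{t-1}$.*

The exponent balances two costs. Learning $n$ coordinates costs about $n\sqrt T$, and neglecting the others costs about $Tn^{-\alpha/d}$. The last sentence of the theorem gives a guarantee for reusing data across tasks, a possibility raised in [3].

**Remark 2.** The proofs of Theorems 1 and 2 allow the variances to differ between layers, and allow $w$ or $\rho_s$ to vanish. They therefore cover pointwise hidden and readout layers, as well as FNOs with finitely many modes. The constants are uniform in the frequency cutoff when the variances satisfy Assumption 1 with fixed $C_\rho$ and $\alpha$.

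The exponent cannot be improved, even for a linear objective and binary designs.

**Theorem 3.** *Let $G_*$ follow the prior (4) under Assumptions 1–3, let the noise be white, and let $f(u,a)=\int u$. For every sufficiently large $T$ there is a finite set $\mathcal S$ of $\{\pm1\}$-valued functions on which every algorithm satisfies*

$$\mathbb E\,r_t\ge c\,T^{-\frac{\alpha}{2\alpha+2d}}(\log T)^{-3}\qquad\text{for all }t\le T+1.$$

*In particular, $R_T\ge c\,T^{\frac{\alpha+2d}{2\alpha+2d}}(\log T)^{-3}$.*

Together with Lemma 5 below, this also shows that Theorem 1 fails for every $\beta>\alpha/d$ under Assumption 3.

### 5.4 The value of function-valued observations

The model-based baselines in [3] use only the objective values. In the worst case, no such method has an exponent below one, even if it knows the prior.

**Theorem 4.** *Let $G_*$ follow the prior (4) under Assumptions 1–3. For every sufficiently large $T$ there are a finite search space and an objective $f(u)$, not depending on $a$, with the following property. Every algorithm that observes only the values $f(G_*(a_t))$, even without noise, has*

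$$R_T\ge c\,T(\log T)^{-4\alpha-12}.$$

The objective is that of a clipped inverse problem: it rewards outputs whose first cosine coefficients are close to a target. Theorem 2 applies to the same instance when the output function is observed.

### 5.5 Active learning of the operator

Let $\mu_t$ be the posterior mean of $G_*$ given $\mathcal D_t$.

**Corollary 1.** *In the setting of Theorem 2, run Thompson sampling with the objectives $f_t(u,a)=\|u-\mu_{t-1}(a)\|$, and set $\widehat G=T^{-1}\sum_{t=1}^T\mu_{t-1}$. Then*

$$\mathbb E\|G_*-\widehat G\|_{\mathcal S}\le C\,T^{-\frac{\alpha}{2\alpha+2d}+\varepsilon}.$$

*In the setting of Theorem 3, every estimator based on $T$ adaptive queries in its search space has expected error at least $c\,T^{-\frac{\alpha}{2\alpha+2d}}(\log T)^{-3}$ in the same norm.*

## 6 Conclusion

Under smooth infinite-width FNO priors with polynomially decaying weight variances, optimization over bounded functions has polynomial sample complexity at every resolution, and exact Thompson sampling attains the optimal worst-case exponent.

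**Discussion.** The exponent is set by the decay of the Fourier weights and the dimension of the physical domain. The number of input coordinates does not enter the bounds, and depth affects only the constants and the $o(1)$ term. Theorems 2 and 4 give a worst-case counterpart to the advantage of operator surrogates seen in the experiments of [3].

**Limitations and future work.** The results concern exact posterior samples under a well-specified prior. They do not cover the finite-width retraining procedure of [3], and they do not assert that any particular PDE solution operator is typical under the prior. The constants from our proof grow quickly with depth. ReLU and non-periodic domains are not covered. The rate for a particular fixed search space may be better than the worst-case rate.

# Appendix

Appendix A collects auxiliary results, and Appendix B proves Theorem 1. Appendix C proves Theorem 2 and the upper bound in Corollary 1. Appendix D proves Theorem 3 and the lower bound in Corollary 1. Appendix E proves Theorem 4.

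## A Auxiliary results

The Gaussian width of a finite set $V\subset H$ is $\mathcal W(V)=\mathbb E\max_{v\in V}\langle\theta,v\rangle$. We use two standard consequences of the Sudakov–Fernique inequality and Gaussian concentration [22].

- **(G1)** A linear contraction does not increase $\mathcal W$.
- **(G2)** If all vectors in $V_1,\dots,V_J$ have norm at most $r$, then $\mathcal W(\bigcup_iV_i)\le\max_i\mathcal W(V_i)+Cr\sqrt{\log J}$. In particular, a set of $J$ such vectors has width at most $Cr\sqrt{\log J}$.

For a compact operator $M$ with singular values $s_1(M)\ge s_2(M)\ge\cdots$ and $q>0$, let $\|M\|_q=(\sum_is_i(M)^q)^{1/q}$. We use

$$\|AMB\|_q\le\|A\|\,\|M\|_q\,\|B\|,\qquad \|M\otimes M'\|_q=\|M\|_q\|M'\|_q,\qquad s_i(M)\le\|M\|_q\,i^{-1/q}.$$

No triangle inequality for $\|\cdot\|_q$ is needed.

**Lemma 1 (Hermite coefficients).** *Under Assumptions 1 and 2, there is a constant $\kappa$ with $b\le\|\psi_l^a(z)\|\le\kappa$ for all $a\in\mathcal A$, $z\in\mathcal Z$ and $l\le L+1$. For $\tau,\tau'\in[b,\kappa]$,*

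$$|h_k(\tau)|\le C\exp\big(-ck^{1/(2\nu)}\big),\qquad \sum_k\big(h_k(\tau)-h_k(\tau')\big)^2\le C(\tau-\tau')^2 .$$

*Proof.* We have $\|\Phi(v)\|\le|\sigma(0)|+c_\sigma\|v\|$ and $\|\mathcal CF(z)\|\le\sqrt{C_\rho}\sup\|F\|$. This gives $\kappa$. The lower bound comes from the bias block.

For $1\le m\le k/2$, Gaussian integration by parts gives

$$\mathbb E[\sigma(\tau\zeta)\mathrm{He}_k(\zeta)]=\tau^m\,\mathbb E[\sigma^{(m)}(\tau\zeta)\mathrm{He}_{k-m}(\zeta)].$$

Hence

$$|h_k(\tau)|\le(\kappa c_\sigma)^m(m!)^\nu\sqrt{(k-m)!/k!}\le\big(\kappa c_\sigma m^\nu\sqrt{2/k}\big)^m .$$

Take $m=\lfloor ck^{1/(2\nu)}\rfloor$ with $c\le\frac12$ so small that the last base is at most $1/e$. The finitely many $k$ with $m=0$ are absorbed in $C$. Finally, the sum in the statement equals $\mathbb E(\sigma(\tau\zeta)-\sigma(\tau'\zeta))^2\le c_\sigma^2(\tau-\tau')^2$. ∎

**Definition 1.** An *atom of order $r\ge0$* is a field with values in $L^2(\mathcal Z^r)$ of the form

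$$A(z)=g(z)\;u_1(z+\cdot)\otimes\cdots\otimes u_r(z+\cdot),\qquad |g|\le1,\quad\|u_i\|_{L^2}\le1 .$$

An atom of order zero is just a scalar function bounded by one. A tensor product of atoms is an atom, and the orders add.

**Lemma 2 (Supremum over atoms).** *If $M:L^2(\mathcal Z^r)\to H$ has rank at most $n$, where $n\ge1$, then*

$$\mathbb E\sup_A\|\langle\theta,MA(\cdot)\rangle\|_{L^2}\le C(1+r)^2\,\|M\|\,\log^{3/2}(2n).$$

*The supremum is over all atoms of order $r$, and $C$ is universal.*

*Proof.* The case $r=0$ is immediate, so let $r\ge1$ and $\|M\|=1$. The Gaussian vector $Y=M^*\theta$ has covariance at most $I$, and $\mathbb E\|Y\|^2\le n$. By duality, it suffices to bound the supremum over $\|u_0\|,\dots,\|u_r\|\le1$ of

$$X(u)=\langle Y,J(u)\rangle,\qquad J(u)=\int u_0(z)\;u_1(z+\cdot)\otimes\cdots\otimes u_r(z+\cdot)\,dz .$$

Index the frequencies of $\mathcal Z^r$ by $\Lambda=\{t\in\Gamma^{r+1}:t_0+\dots+t_r=0\}$. The Fourier coefficient of $J(u)$ at $t$ is $\prod_{i=0}^r\hat u_i(t_i)$. Put

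$$Y_{i,s}^2=\sum_{t\in\Lambda:\,t_i=s}|\hat Y(t)|^2 .$$

Deleting any one coordinate maps $\Lambda$ bijectively onto $\Gamma^r$. Parseval's identity and the Cauchy–Schwarz inequality therefore give, for each $i$,

$$\|J(u)\|\le\|\hat u_i\|_\infty\prod_{j\ne i}\|u_j\|,\qquad |X(u)|\le\sup_{s:\,\hat u_i(s)\ne0}Y_{i,s}\ \prod_j\|u_j\| . \tag{5}$$

*Reduction to few frequencies.* Let $\Gamma_i=\{s:\mathbb EY_{i,s}^2>1/n\}$. This set is symmetric and has at most $n^2$ elements. The Gaussian fourth moment bound gives

$$\mathbb E\sup_{s\notin\Gamma_i}Y_{i,s}^4\le3\sum_{s\notin\Gamma_i}(\mathbb EY_{i,s}^2)^2\le3 .$$

Replace each $u_i$ in turn by its projection on the frequencies $\Gamma_i$. By the second inequality in (5), this changes the expected supremum by at most $3^{1/4}(r+1)$.

*Chaining.* For $k\ge0$, obtain $u_i^{(k)}$ by rounding the real and imaginary parts of $\hat u_i$ toward zero to multiples of $2^{-k}$. Put $u_i^{(-1)}=0$. These functions are real, have norm at most one, and $u_i^{(k)}$ determines $u_i^{(k-1)}$.

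The real and imaginary parts of $2^k\hat u_i^{(k)}$ form an integer vector with at most $2n^2$ coordinates. Its $\ell^1$ norm is at most its squared $\ell^2$ norm, hence at most $4^k$. So $u^{(k)}$ takes at most $(4n^2+1)^{(r+1)4^k}$ values.

By multilinearity and the first inequality in (5), the increment $X(u^{(k)})-X(u^{(k-1)})$ has standard deviation at most $2(r+1)2^{-k}$. By (G2), its expected supremum is at most $C(r+1)^{3/2}\sqrt{\log 2n}$.

Sum over $k\le K=\lceil\log_2\sqrt n\rceil$. The remainder satisfies $|X(u)-X(u^{(K)})|\le2(r+1)2^{-K}\|Y\|$ by (5), and this bound has expectation at most $2(r+1)$. ∎

## B Finite-rank approximation

Given $\beta<\alpha/d$, choose $q>d/\alpha$ so close to $d/\alpha$ that

$$\beta<\frac1q,\qquad \gamma:=\frac q{2+q}<\frac1{2\nu}. \tag{6}$$

The second condition can be met because $\nu<\frac12+\frac\alpha d$. Assumption 1 gives $\|D\|_q\le C$, uniformly over grids.

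**Definition 2.** An *expansion* of a family of fields $(F^a)_{a\in\mathcal A}$ is a countable representation

$$F^a(z)=\sum_jM_jA_j^a(z),$$

where $A_j^a$ is an atom of order $r_j$, and neither $r_j$ nor the operator $M_j$ depends on $a$. Its *weights* and its *size* are

$$\omega_j=(1+r_j)^2\|M_j\|_q,\qquad \Omega(\eta)=\sum_j\omega_j^\eta .$$

The expansion is *admissible* if $\Omega(\eta)<\infty$ for every $\eta\in(0,1]$. It then converges absolutely and uniformly.

The next lemma is the main step. Multiplying out an expansion $k$ times gives a size bound that is exponential in $k$. For fields of unit norm, a subexponential bound holds.

**Lemma 3 (Tensor powers).** *Suppose that $\|v^a(z)\|=1$ for all $a,z$, and that $(v^a)$ has an admissible expansion of size $\Omega$. For every $k\ge1$, the family $((v^a)^{\otimes k})$ has an expansion whose size satisfies*

$$\Omega_k(\eta)\le\exp\big(C_\eta\,k^\gamma\log(k+1)\big)\qquad\text{for all }\eta\in(0,1].$$

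*The constant $C_\eta$ depends only on $\eta$, $q$ and upper bounds for $\Omega$.*

*Proof.* We omit $a$ and $z$ from the notation and discard terms of weight zero. Set

$$\pi_j=\frac{\omega_j}{\Omega(1)},\qquad B_j=(1+r_j)^2\sqrt{k/\pi_j}\;M_j,\qquad x_j=\|B_j\|_q^\gamma=\big(k\,\Omega(1)\,\omega_j\big)^{\gamma/2}.$$

Since $q(1-\gamma)=2\gamma$, we have $\|B_j\|_q^q/x_j^q=x_j^2$. Admissibility gives

$$X:=\sum_jx_j^2\le Ck^\gamma,\qquad\sum_jx_j^\eta\le C_\eta k^\gamma. \tag{7}$$

*Step 1: remove the large directions.* At most $2x_j^2$ singular values of $B_j$ satisfy $s_i(B_j)^q>x_j^q/2$. Let $P$ project on the span of the corresponding left singular vectors, over all $j$, and let $Q=I-P$. Then $P$ has rank at most $2X$, and $\|QB_j\|^q\le x_j^q/2$.

Write $\mathrm{Sym}$ for the orthogonal projection on symmetric tensors, and $B^{\vee m}=B^{\otimes m}\,\mathrm{Sym}$. The nonzero singular values of $B^{\vee m}$ are the nonzero products $s_{i_1}(B)\cdots s_{i_m}(B)$ with $i_1\le\dots\le i_m$. Using $(1-t)^{-1}\le e^{2t}$ on $[0,\frac12]$, we get

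$$\sum_{m\ge0}\frac{\|(QB_j)^{\vee m}\|_q^q}{x_j^{mq}}=\prod_i\Big(1-\frac{s_i(QB_j)^q}{x_j^q}\Big)^{-1}\le e^{2x_j^2}.$$

Hence

$$\|(QB_j)^{\vee m}\|_q\le x_j^m\,e^{2x_j^2/q}. \tag{8}$$

*Step 2: expand the power.* In $(Pv+Qv)^{\otimes k}$, different placements of the factors $Qv$ lie in mutually orthogonal subspaces. So there are fixed linear contractions $I_m$ with

$$v^{\otimes k}=\sum_{m=0}^k\binom km^{1/2}I_m\big[(Pv)^{\otimes(k-m)}\otimes(Qv)^{\otimes m}\big].$$

The symmetric tensor $(Pv)^{\otimes(k-m)}$ has norm at most one and lies in a fixed space of dimension at most $(k+1)^{2X}$. In an orthonormal basis of that space it equals $\sum_ig_ie_i$, where the $g_i$ are scalar functions bounded by one. For the other factor,

$$(Qv)^{\otimes m}=\sum_{|\mathbf m|=m}\frac{m!}{\prod_jm_j!}\;\mathrm{Sym}\bigotimes_j(QM_j)^{\vee m_j}A_j^{\otimes m_j},$$

where $\mathbf m=(m_j)$ ranges over multi-indices. We obtain an expansion of $v^{\otimes k}$ indexed by the pairs $(\mathbf m,i)$. Its atoms are $g_i\bigotimes_jA_j^{\otimes m_j}$, of order $\sum_jm_jr_j$.

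*Step 3: sum the weights.* We have $\binom km\le k^m/m!$. Also $m!\prod_j(\pi_j^{m_j}/m_j!)\le1$, since this is a multinomial probability. Therefore

$$\binom km^{1/2}\frac{m!}{\prod_jm_j!}\le\prod_j\frac{(k/\pi_j)^{m_j/2}}{\sqrt{m_j!}} .$$

Moreover, $1+\sum_jm_jr_j\le\prod_j(1+r_j)^{m_j}$. By (8), the weight of the term $(\mathbf m,i)$ is at most

$$\prod_j\frac{\|(QB_j)^{\vee m_j}\|_q}{\sqrt{m_j!}}\le e^{2X/q}\prod_j\frac{x_j^{m_j}}{\sqrt{m_j!}} .$$

It follows that

$$\Omega_k(\eta)\le(k+1)^{2X}e^{2\eta X/q}\prod_j\sum_{m\ge0}\Big(\frac{x_j^m}{\sqrt{m!}}\Big)^\eta .$$

For $x\le\frac12$, the inner sum is at most $1+x^\eta/(1-2^{-\eta})$. For $x>\frac12$, the bound $x^m/\sqrt{m!}\le2^{-m}e^{2x^2}$ shows that it is at most $e^{2\eta x^2}/(1-2^{-\eta})$. In both cases it is at most $\exp(C_\eta(x^\eta+x^2))$. The lemma now follows from (7). ∎

**Lemma 4.** *Each family $(\phi_l^a)$ and $(\psi_l^a)$ in (4) has an admissible expansion. For each $\eta$, its size is bounded uniformly over grids.*

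*Proof.* We use induction on the layer. The input $\phi_0^a$ is a sum of $d_a$ terms of order zero.

*Fourier layers.* The bias block is one term of order zero, and the skip block multiplies the weights by $w$. For the convolution block, let $A$ be an atom as in Definition 1. As an element of $L^2(\mathcal Z^{r+1})$, the translate $A(z+\cdot)$ is

$$(x_0,\dots,x_r)\mapsto g(z+x_0)\prod_{i=1}^ru_i(z+x_0+x_i).$$

This equals $UA'(z)$. Here $A'(z)=g(z+\cdot)\otimes u_1(z+\cdot)\otimes\cdots\otimes u_r(z+\cdot)$ is an atom of order $r+1$. The fixed unitary $U$ is induced by the measure-preserving substitution $x_i\mapsto x_0+x_i$ for $i\ge1$. Thus

$$\mathcal C(MA)=(D\otimes M)\,U A',$$

and each weight is multiplied by at most $4\|D\|_q$.

*Activations.* Suppose that $\psi$ has an admissible expansion. Then so does $v=\psi/\|\psi\|$: divide the operators by $b$, and absorb the factor $b/\|\psi\|\le1$ into the atoms.

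Now $\Phi(\psi)=\bigoplus_kh_k(\|\psi\|)\,v^{\otimes k}$. By Lemma 1, the coefficient $h_k(\|\psi\|)$ equals $C\exp(-ck^{1/(2\nu)})$ times a scalar function bounded by one, which we again absorb into the atoms. Lemma 3 then gives an expansion of size at most

$$C^\eta\sum_{k\ge0}\exp\big(-c\eta k^{1/(2\nu)}+C_\eta k^\gamma\log(k+1)\big).$$

This is finite by (6). None of these bounds depends on the grid. ∎

**Proof of Theorem 1.** Take the expansion of $\psi_{L+1}$ from Lemma 4. Set

$$\eta=\frac1{1+\beta},\qquad n_j=\Big\lfloor\frac{n\,\omega_j^\eta}{\Omega(\eta)}\Big\rfloor .$$

Let $P$ project on the span of the first $n_j$ left singular vectors of $M_j$, over all $j$. Its rank is at most $n$.

Split the rest of the singular value decomposition of $M_j$ into blocks $M_{j,k}$, for $k\ge0$. The block $M_{j,k}$ has the indices in $[N,2N)$, where $N=2^k(n_j+1)$. Then $(I-P)M_j=\sum_k(I-P)M_{j,k}$. The $k$th term has rank at most $N$ and norm at most $\|M_j\|_qN^{-1/q}$.

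By Lemma 2 and $\beta<1/q$, that term contributes at most $C\omega_jN^{-\beta}$ to the expected supremum. Summing over $k$ and $j$, and using $1-\eta\beta=\eta$, gives

$$\mathbb E\|G_*-G_*^P\|_{\mathcal S}\le C\sum_j\omega_j(n_j+1)^{-\beta}\le C\,\Omega(\eta)^{1+\beta}\,n^{-\beta}.$$

The same argument with all $n_j=0$ gives $\mathbb E\|G_*\|_{\mathcal S}\le C\,\Omega(1)$. ∎

## C Regret bound

**Lemma 5.** *Let $G_t$ be a posterior sample, and let $a_t$ be any measurable function of $(\mathcal D_{t-1},G_t)$. For every orthogonal projection $P$ of rank $n$ and every $T\ge2$,*

$$\sum_{t=1}^T\mathbb E\|G_t(a_t)-G_*(a_t)\|\le n\sqrt{8(\kappa^2+\lambda)\,T\log T}+2T\,\mathbb E\|G_*-G_*^P\|_{\mathcal S}+2\,\mathbb E\|G_*\|_{\mathcal S}.$$

*Proof.* Let $\vartheta\in\mathbb R^n$ be the coordinates of $\theta$ in the range of $P$. With an independent standard Gaussian vector $\vartheta'$, define

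$$U=\sqrt{1-T^{-2}}\,\vartheta+T^{-1}\vartheta' .$$

Since $\vartheta-\mathbb E[\vartheta\mid U]\sim\mathcal N(0,T^{-2}I)$, the process $G_*-\mathbb E[G_*\mid U]$ is the sum of $G_*-G_*^P$ and a process distributed as $G_*^P/T$. Jensen's inequality gives $\mathbb E\|G_*^P\|_{\mathcal S}\le\mathbb E\|G_*\|_{\mathcal S}$, so

$$\mathbb E\big\|G_*-\mathbb E[G_*\mid U]\big\|_{\mathcal S}\le\Delta:=\mathbb E\|G_*-G_*^P\|_{\mathcal S}+T^{-1}\mathbb E\|G_*\|_{\mathcal S}.$$

The posterior of $(G_*,U)$ is Gaussian, and it is the same as if the realized queries had been fixed in advance. Let $K_t$ be the covariance of $U$ given $\mathcal D_t$. Then $K_0=I$ and $K_t\succeq T^{-2}I$.

Condition on $\mathcal D_{t-1}$, and write $\mathbb E_{t-1}$ for the conditional expectation. Gaussian regression on $V=K_{t-1}^{-1/2}(U-\mathbb E_{t-1}U)$ gives

$$G_*(a)=\mu_{t-1}(a)+B_t(a)V+E(a).$$

Here $B_t(a):\mathbb R^n\to\mathcal U$ is determined by the data, $\|B_t(a)\|\le\kappa$, and $E$ is a centered Gaussian process independent of $V$.

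The process $E$ is the residual after conditioning on both $U$ and the observations. For a fixed design, $G_*-\mathbb E[G_*\mid U]$ is the sum of this residual and an independent centered process. Jensen's inequality therefore gives $\mathbb E_{t-1}\|E\|_{\mathcal S}\le\Delta$.

The sample $G_t$ has the same decomposition, with an independent copy of $(V,E)$. By the Cauchy–Schwarz inequality,

$$\mathbb E_{t-1}\|G_t(a_t)-G_*(a_t)\|\le\sqrt{2n\,\mathbb E_{t-1}\|B_t(a_t)\|^2}+2\Delta. \tag{9}$$

Now fix $a_t$, and let $e$ be a top left singular vector of $B_t(a_t)$. Up to a known constant, $\langle e,y_t\rangle$ equals $\langle B_t(a_t)^*e,V\rangle$ plus independent Gaussian noise of variance at most $\kappa^2+\lambda$. Observing all of $y_t$ reduces the covariance at least as much as observing this coordinate. Hence

$$\log\det K_{t-1}-\log\det K_t\ge\log\Big(1+\frac{\|B_t(a_t)\|^2}{\kappa^2+\lambda}\Big)\ge\frac{\|B_t(a_t)\|^2}{2(\kappa^2+\lambda)} .$$

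Summing gives $\sum_{t\le T}\|B_t(a_t)\|^2\le4(\kappa^2+\lambda)\,n\log T$. Insert this in (9) and apply the Cauchy–Schwarz inequality to the sum over $t$. ∎

**Proof of Theorem 2.** Given $\mathcal D_{t-1}$, the current objective is fixed, and $G_t$ and $G_*$ have the same law. Thus

$$\mathbb E_{t-1}r_t\le t^{-2}+\mathbb E_{t-1}\big[f(G_t(a_t),a_t)-f(G_*(a_t),a_t)\big]\le t^{-2}+\mathbb E_{t-1}\|G_t(a_t)-G_*(a_t)\|.$$

Apply Lemma 5 to the projection of Theorem 1 with $n=\lceil T^{1/(2+2\beta)}\rceil$. This gives

$$R_T\le C\,T^{\frac{2+\beta}{2+2\beta}}\sqrt{\log T}.$$

Taking $\beta$ close enough to $\alpha/d$ proves the theorem. ∎

**Proof of the upper bound in Corollary 1.** By the choice of $a_t$ and Jensen's inequality,

$$\mathbb E\|G_*-\mu_{t-1}\|_{\mathcal S}=\mathbb E\|G_t-\mu_{t-1}\|_{\mathcal S}\le t^{-2}+\mathbb E\|G_t(a_t)-\mu_{t-1}(a_t)\|\le t^{-2}+\mathbb E\|G_t(a_t)-G_*(a_t)\|.$$

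Average over $t$, and use Lemma 5 and Theorem 1 as above. ∎

## D Lower bound on the regret

Let $\bar\phi(a)=\int\phi_L^a$. We first show that a search space is hard if its mean features have large Gaussian width and small radius. We then construct such a space.

**Lemma 6.** *Let the noise be white and $f(u,a)=\int u$. Suppose that $\mathcal S$ is finite and that $\|\bar\phi(a)-p\|\le r$ on $\mathcal S$ for some vector $p$. Then every algorithm satisfies, for $t\le T+1$,*

$$\mathbb E\,r_t\ge\big(\sqrt{w^2+\rho_0}-w\big)\,\mathcal W(\bar\phi(\mathcal S))-\sqrt{\rho_0}\,r-\rho_0\,r^2\sqrt{T/\lambda}.$$

*Proof.* Let $\theta_1$ be the skip block of $\theta$, and let $\theta_0$ be the zero-frequency part of its convolution block. Apart from a centered term that does not depend on $a$,

$$\int G_*(a)=w\langle\theta_1,\bar\phi(a)\rangle+\sqrt{\rho_0}\,\langle\theta_0,\bar\phi(a)\rangle .$$

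The expected maximum is $\sqrt{w^2+\rho_0}\;\mathcal W(\bar\phi(\mathcal S))$. For any algorithm, the first term at $a_t$ has expectation at most $w\,\mathcal W(\bar\phi(\mathcal S))$.

For the second term, let $x(a)$ be the component of $\bar\phi(a)$ orthogonal to $p$, so that $\|x(a)\|\le r$. Let $\vartheta$ be the projection of $\theta_0$ on the span of the $x(a)$. The vector $\bar\phi(a)-p-x(a)$ is parallel to $p$ and has norm at most $r$. Hence

$$\mathbb E\langle\theta_0,\bar\phi(a_t)\rangle\le r+\mathbb E\langle\vartheta,x(a_t)\rangle .$$

Reveal to the algorithm all coordinates of $\theta$ other than $\vartheta$. A query at $a$ is then equivalent to observing $\sqrt{\rho_0}\langle\vartheta,x(a)\rangle$ with Gaussian noise of variance $\lambda$.

The posterior mean $\hat\vartheta_t$ is a martingale starting at zero. If $K\preceq I$ is the current posterior covariance and $x=x(a_t)$, its increment has conditional second moment

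$$\frac{\rho_0\|Kx\|^2}{\lambda+\rho_0\langle x,Kx\rangle}\le\frac{\rho_0r^2}{\lambda}.$$

Therefore $\mathbb E\langle\vartheta,x(a_t)\rangle=\mathbb E\langle\hat\vartheta_{t-1},x(a_t)\rangle\le r^2\sqrt{\rho_0T/\lambda}$. ∎

### D.1 Oscillating binary designs

Let $N$ be a large integer, and put

$$n=N^d,\qquad\epsilon=N^{-\alpha},\qquad\delta=\epsilon\sqrt{(\log n)/n}.$$

With $K=\lceil\alpha\rceil$, let $\varphi(z)=\prod_{i=1}^K(-1)^{\lfloor2^iz_1\rfloor}$ on $[0,1)^d$, extended by zero to $\mathbb R^d$. This is the Prouhet–Thue–Morse pattern. Its Fourier transform satisfies

$$|\hat\varphi(t)|=\prod_{i=1}^K|\sin(\pi2^{-i}t_1)|\cdot|\mathrm{sinc}(\pi2^{-K}t_1)|\prod_{l=2}^d|\mathrm{sinc}(\pi t_l)|,$$

where $\mathrm{sinc}\,x=(\sin x)/x$. So $|\hat\varphi(t)|\le C\min(1,|t|^K)$ everywhere, and $|\hat\varphi|\ge c$ on $[\frac18,\frac14]^d$.

For signs $x=(x_j)$ indexed by $j\in\{0,\dots,N-1\}^d$, define $a_x(z)=\sum_jx_j\varphi(Nz-j)$. This function takes the values $\pm1$ and has mean zero. Its Fourier coefficients are

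$$\hat a_x(s)=\hat x(s)\,\hat\varphi(s/N),\qquad\hat x(s)=\frac1n\sum_jx_je^{-2\pi is\cdot j/N}.$$

Let $\mathcal X=\{x:\|\hat x\|_\infty\le5\sqrt{(\log n)/n}\}$. Since $\sqrt{\rho_s}\,|\hat\varphi(s/N)|\le C\epsilon$,

$$\sup_s\sqrt{\rho_s}\,|\hat a_x(s)|\le C\delta\qquad(x\in\mathcal X). \tag{10}$$

The hard part of the objective will be a random linear function of the weighted power spectrum

$$\upsilon(x)=\int a_x(z)\,\mathcal Ca_x(z)\,dz=\sum_s\sqrt{\rho_s}\,|\hat a_x(s)|^2\chi_s .$$

By (10) and Parseval's identity, $\|\upsilon(x)\|\le C\delta$ on $\mathcal X$.

**Lemma 7.** *For large $N$, $\mathcal W(\upsilon(\mathcal X))\ge c\,\epsilon/\log n$.*

*Proof.* Let $\Lambda=\mathbb Z^d\cap[N/8,N/4]^d$, so that $|\Lambda|\ge cn$. For $s\in\Lambda$, the coordinate of $\upsilon(x)$ along $\sqrt2\cos(2\pi s\cdot z)$ is $|\hat x(s)|^2$ times a factor of at least $c\epsilon$ that does not depend on $x$. By (G1), it suffices to prove

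$$\mathbb E\max_{x\in\mathcal X}Q(x)\ge\frac c{\log n},\qquad Q(x)=\sum_{s\in\Lambda}\zeta_s|\hat x(s)|^2,$$

where the $\zeta_s$ are independent standard Gaussians.

Fix $(\zeta_s)$, and let $A=\sqrt{2n\log4n}$. By Hoeffding's inequality and a union bound over $j$, there are signs $\iota_s$ such that

$$g_j=\frac1A\sum_{s\in\Lambda:\,\zeta_s>0}\iota_s\cos(2\pi s\cdot j/N)$$

lies in $[-1,1]$ for every $j$. We have $\|\hat g\|_\infty\le1/(2A)$. For $s\in\Lambda$, we have $|\hat g(s)|=\mathbf 1\{\zeta_s>0\}/(2A)$.

Draw independent signs $x_j$ with means $g_j$. Then $\mathbb E_x|\hat x(s)|^2=|\hat g(s)|^2+v$, where $v\in[0,1/n]$ does not depend on $s$.

By Hoeffding's inequality, the real and imaginary parts of all the $\hat x(s)-\hat g(s)$ are at most $\sqrt{6(\log n)/n}$ in absolute value, except with probability $4n^{-2}$. Thus $\mathbb P(x\notin\mathcal X)\le4n^{-2}$. Parseval's identity gives $|Q(x)|\le\max_s|\zeta_s|$ for every $x$. It follows that

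$$\max_{x\in\mathcal X}Q(x)\ge\frac1{4A^2}\sum_{s\in\Lambda}\max(\zeta_s,0)-\frac1n\Big|\sum_{s\in\Lambda}\zeta_s\Big|-\frac8{n^2}\max_s|\zeta_s| .$$

The expectation of the right side is at least $c/\log n-Cn^{-1/2}$. ∎

### D.2 Propagation through the layers

**Lemma 8.** *For large $N$, there is a set $\mathcal X'\subseteq\mathcal X$ such that the vectors $\bar\phi(a_x)$, $x\in\mathcal X'$, lie in a ball of radius $C\delta$ and have Gaussian width at least $c\,\epsilon/\log n$.*

*Proof.* *Step 1: fix the norms.* Let $a=a_x$ with $x\in\mathcal X$. We have $|a(z)|=1$. The norm of $\mathcal CF(z)$ never depends on $z$, and $\|\Phi(v)\|$ depends only on $\|v\|$. By induction, $\tau_l(x)=\|\psi_l^a(z)\|$ does not depend on $z$.

Partition $[b,\kappa]^L$ into at most $(C/\delta)^L$ cells of diameter at most $\delta$. Partition $\mathcal X$ according to the cell containing $\tau(x)=(\tau_1(x),\dots,\tau_L(x))$. By Lemma 7 and (G2), one class $\mathcal X'$ satisfies

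$$\mathcal W(\upsilon(\mathcal X'))\ge\frac{c\,\epsilon}{\log n}-C\delta\sqrt{\log n}\ge\frac{c'\epsilon}{\log n}. \tag{11}$$

Fix $x^0\in\mathcal X'$, and let $\tau^0=\tau(x^0)$.

*Step 2: the radius.* For a field $F$, define the seminorm $[F]=\sup_{\|g\|_{L^2}\le1}\|\int gF\|$. It satisfies

$$[F\otimes F']\le[F]\,\sup_z\|F'(z)\|,\qquad[\mathcal CF]\le\sup_s\sqrt{\rho_s}\,\|\hat F(s)\|\le C[F]. \tag{12}$$

The first inequality follows by expanding $F'$ in an orthonormal basis, and the second follows from (2). By (10), $[\mathcal Ca]\le C\delta$.

Define reduced fields by discarding the nonzero frequencies in each convolution while keeping the true norms $\tau_l=\tau_l(x)$:

$$\tilde\phi_0=a,\qquad\tilde\psi_{l+1}=\Big(b,\ w\tilde\phi_l,\ \sqrt{\rho_0}\,\chi_0\otimes\!\int\tilde\phi_l\Big),\qquad\tilde\phi_l=\bigoplus_kh_k(\tau_l)\,(\tilde\psi_l/\tau_l)^{\otimes k}\quad(l\ge1).$$

By induction, these are the images of the true fields under fixed orthogonal projections. In particular, $\|\tilde\psi_l\|\le\tau_l$.

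Since $a$ takes each of the values $\pm1$ on half of the domain, induction also gives

$$\tilde\phi_l(z)=p_l(\tau)+a(z)\,p_l'(\tau),$$

where the bounded vectors $p_l,p_l'$ depend on $x$ only through $\tau$. They are Lipschitz on the set of attained values of $\tau$, uniformly in $N$. This follows inductively from both estimates of Lemma 1 and the bound $\|v^{\otimes k}-v'^{\otimes k}\|\le k\|v-v'\|$ on the unit ball.

Let $E_l=\phi_l^a-\tilde\phi_l$, so that $E_0=0$. Then

$$\psi^a_{l+1}-\tilde\psi_{l+1}=\big(0,\ wE_l,\ \mathcal CE_l+\mathcal Ca\otimes p_l'\big).$$

By (12), this field has seminorm at most $C([E_l]+\delta)$. Telescoping each tensor power and applying (12) again gives

$$[E_{l+1}]\le\frac1b\sum_kk\,|h_k(\tau_{l+1})|\;[\psi^a_{l+1}-\tilde\psi_{l+1}]\le C([E_l]+\delta).$$

Hence $\|\bar\phi(a_x)-p_L(\tau(x))\|\le[E_L]\le C\delta$. On $\mathcal X'$, it follows that $\|\bar\phi(a_x)-p_L(\tau^0)\|\le C\delta$.

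*Step 3: the width.* Since $\sigma$ is not affine, for each $\tau\in[b,\kappa]$ some $k\ge2$ has $h_k(\tau)\ne0$. By continuity and compactness, we can choose $2\le k_l\le C$ with $|h_{k_l}(\tau_l^0)|\ge c$ for $l=1,\dots,L$.

For $l\ge2$, take the component of $\phi_l^a$ of degree $k_l$. Project $k_l-1$ of its tensor factors on the bias block and the last on the skip block. The result is a scalar multiple of $\phi_{l-1}^a$.

For $l=1$, project $k_1-2$ factors on the bias block, one on the skip block and one on the convolution block. Composing these maps gives a linear contraction $\Pi$, independent of $x$, with

$$\Pi\phi_L^a(z)=m(\tau)\,a(z)\,\mathcal Ca(z),\qquad m(\tau)=\frac1b\prod_{l=1}^L\frac{w\,b^{k_l-1}h_{k_l}(\tau_l)}{\tau_l^{k_l}} .$$

The function $m$ is Lipschitz, and $|m(\tau^0)|\ge c$. So $\Pi\bar\phi(a_x)=m(\tau^0)\,\upsilon(x)+O(\delta^2)$ on $\mathcal X'$. Since $|\mathcal X'|\le2^n$, (G1), (G2) and (11) show that the width of the mean features is at least

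$$\frac{c\,\epsilon}{\log n}-C\delta^2\sqrt n .$$

The second term equals $C\epsilon^2(\log n)/\sqrt n$, which is $o(\epsilon/\log n)$. ∎

**Proof of Theorem 3.** Take $\mathcal S=\{a_x:x\in\mathcal X'\}$. Lemmas 6 and 8 give, for large $N$,

$$\mathbb E\,r_t\ge\frac{c\,\epsilon}{\log n}-C\delta-C\delta^2\sqrt T\ge\epsilon\Big(\frac{c'}{\log n}-\frac{C\sqrt T\log n}{N^{\alpha+d}}\Big).$$

Choose $N=\lceil(C_0\sqrt T\log^2T)^{1/(\alpha+d)}\rceil$ with a large constant $C_0$. For large $T$ we have $\log n\le d\log T$, so the bracket is at least $c''/\log T$. Finally, $\epsilon\ge c\,T^{-\alpha/(2\alpha+2d)}(\log T)^{-2}$. ∎

**Proof of the lower bound in Corollary 1.** Given an estimator $\widehat G$, let $a_{T+1}$ maximize $\int\widehat G(a)$ over $\mathcal S$. Then $r_{T+1}\le2\|G_*-\widehat G\|_{\mathcal S}$, and Theorem 3 applies. ∎

## E Lower bound for scalar observations

**Proof of Theorem 4.** *Step 1: linearization.* By (3), the map $\Phi$ is isometric to $v\mapsto\sigma(\langle\theta,v\rangle)$. Since $\sigma''$ is bounded,

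$$\Phi(p+v)=\Phi(p)+\Phi'(p)v+O(\|v\|^2),\qquad\|\Phi'(p)v\|^2=\mathbb E\big[\sigma'(\langle\theta,p\rangle)^2\langle\theta,v\rangle^2\big].$$

For fixed $p\ne0$, split $v$ into components parallel and orthogonal to $p$. As $\sigma'\not\equiv0$, this shows that $c\|v\|\le\|\Phi'(p)v\|\le C\|v\|$.

At $a=0$, all the fields in (4) are constant in $z$. By induction, for trigonometric polynomials with $\|\hat a\|_1\le1$,

$$\phi_l^a(z)=\phi_l^0+\sum_s\hat a(s)\chi_s(z)\,v_l(s)+O(\|\hat a\|_1^2),\qquad c\le\|v_l(s)\|\le C .$$

Indeed, a Fourier layer maps $v_l(s)$ to $(0,\ wv_l(s),\ \sqrt{\rho_s}\,\chi_s\otimes v_l(s))$, and the activation then applies $\Phi'(\psi_{l+1}^0)$.

*Step 2: the search space.* Put

$$m=\lceil2\log T\rceil,\qquad\eta=m^{-\alpha-2},\qquad\epsilon=\eta^3m^{-4},\qquad e_j(z)=\sqrt2\cos(2\pi jz_1).$$

Let $\mathcal S$ consist of the functions $a_x=\epsilon\sum_{j=1}^mx_je_j$ with $x_j\in\eta^2\mathbb Z\cap[-1/\eta,1/\eta]$. For large $T$, these satisfy $\|\hat a_x\|_1\le\sqrt2\,\epsilon m/\eta\le1$, so they belong to $\mathcal A$. Also $\log|\mathcal S|\le Cm\log m$.

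By Step 1,

$$\langle G_*(a_x),e_j\rangle=\epsilon\,x_jY_j+E_{x,j}.$$

Here the $Y_j$ are centered Gaussians of bounded variance that do not depend on $x$. The errors $E_{x,j}$ are centered Gaussians with standard deviation at most $C(\epsilon m/\eta)^2$. By (G2), $\mathbb E\max_{x,j}|E_{x,j}|\le C\epsilon\eta/m$.

With $s_j=(j,0,\dots,0)$, the convolution block of the feature vector of $Y_j$ is $\sqrt{\rho_{s_j}}\,\mathrm{Re}(\chi_{s_j}\otimes v_L(s_j))$. These vectors are orthogonal and have norm at least $cm^{-\alpha}$. So, given the skip block of $\theta$, the $Y_j$ are independent with densities at most $Cm^\alpha$.

Consequently, the event

$$\mathcal E=\big\{\eta\le|Y_j|\le m\ \text{ and }\ |E_{x,j}|\le\epsilon\eta/2\ \text{ for all }x,j\big\}$$

has probability at least $1-C/m$.

*Step 3: the objective.* Define the 1-Lipschitz functional

$$f(u)=\max\Big(0,\ 2\epsilon\eta-\max_{j\le m}|\langle u,e_j\rangle-\epsilon|\Big).$$

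On $\mathcal E$, round each $1/Y_j$ toward zero to a multiple $x_j$ of $\eta^2$. Then $|x_jY_j-1|\le m\eta^2\le\eta/2$, so the optimal value is at least $\epsilon\eta$.

Conversely, fix $x$. On $\mathcal E$, the inequality $f(G_*(a_x))>0$ forces $|x_jY_j-1|\le3\eta$ for all $j$. This implies $|x_j|\ge1/(2m)$, and hence $|Y_j-1/x_j|\le6m\eta$. The density bound gives, for large $T$,

$$\mathbb P\big(\mathcal E\cap\{f(G_*(a_x))>0\}\big)\le(Cm^{1+\alpha}\eta)^m=(C/m)^m\le T^{-2}.$$

Fix the algorithm's random seed, and consider the $T$ queries that it makes if every answer is zero. These queries do not depend on $G_*$. By a union bound, with probability at least $1-C/m-1/T\ge\frac12$, the event $\mathcal E$ holds and all these answers are indeed zero. Every iteration then has regret at least $\epsilon\eta$. Since regret is nonnegative,

$$R_T\ge\tfrac12\,T\epsilon\eta=\tfrac12\,T\,m^{-4\alpha-12}. \qquad ∎$$
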